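# Consensus Plus Global Innovation on Undirected Networks: A Sharp Damping Law and the Stability Threshold $e^{2\pi}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In consensus-plus-global-innovation frequency control, resources average marginal costs with their neighbors and share a broadcast power imbalance. When the resources respond at different speeds, these two feedback paths interact. We determine how much cost heterogeneity the loop tolerates, for quadratic costs, linear dynamics, and fixed connected undirected graphs without communication delay. Let $\kappa$ be the ratio of the largest to the smallest cost coefficient, each weighted by the resource's gain on the global signal. For first-order resources without droop in continuous time, every mode has damping ratio at least $(4\pi^2-\ln^2\kappa)/(4\pi^2+\ln^2\kappa)$. This holds for all graphs, gains and time constants, and is best possible for every $\kappa$. The resulting threshold $e^{2\pi}\approx535.49$ persists for governor-turbine resources in two models: the exactly sampled loop without droop, and a continuous-time loop with droop whose broadcast-only part is assumed stable. Below the threshold, a local bound on the consensus gain guarantees stability on every graph. Above it, there are networks that no consensus gain stabilizes. The underlying matrix theorem is a sharp replacement for a D-stability conjecture of Bierkens and Ran.

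## I. Introduction

Frequency regulation is increasingly supplied by batteries, flexible loads and turbines working side by side. Their costs and response times differ widely, and their owners prefer not to reveal them. A useful stability guarantee should therefore ask little about the resources or about the network that connects them.

### A. Scope of the Work

We study the controller of Wu, Kar and Hug [1]. Each resource adjusts its set point by a consensus term on marginal costs and by an equal share of the system imbalance. No resource discloses its cost.

The authors of [1] approximate this scheme by a PI controller and leave stability to parameter tuning. Their cost guarantee assumes that resources respond instantly, in which case the imbalance decouples from the consensus dynamics. With unequal lags it does not. The simplest closed loop then has the form

$$T\dot\lambda=-(L+bc^{\top})\lambda. \tag{1}$$

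Here $L$ is a graph Laplacian, $T$ is a positive diagonal matrix, $b>0$ distributes the imbalance, and $c>0$ contains the inverse cost curvatures. Since costs are private, $b$ cannot be chosen proportional to $c$. We measure the mismatch by

$$\kappa(b,c)=\frac{\max_i c_i/b_i}{\min_i c_i/b_i}.$$

### B. Related Work

Energy-function proofs are available for secondary controllers whose gains are matched to the costs [2], [3], which corresponds to $\kappa=1$. Simpson-Porco [4] proves low-gain stability of distributed averaging control for general convex costs, with a common integral time constant. Simpson-Porco and Monshizadeh [5] characterize diagonal stability for rank-one perturbations of diagonal matrices and apply this to automatic generation control.

Bierkens and Ran [6] ask when a singular M-matrix plus a positive rank-one matrix is D-stable. For Laplacians, this means that (1) is stable for every $T$. Their sufficient conditions cover two nodes, proportional $b$ and $c$, and complete graphs whose weights dominate the perturbation. They conjecture that symmetry of the M-matrix suffices [6, Conj. 2.16]. Anehila and Ran [7] give counterexamples to a conjecture from the same paper.

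Negative feedback through a diffusion is known to cause oscillation when sensor and actuator are far apart, as in the thermostat model of Guidotti and Merino [8]. Our unstable examples use that mechanism, and we claim no priority for the existence of instability. What is new, to our knowledge, is that a fixed amount of mismatch is safe on all graphs at all gains, together with its exact value.

Our proof tests a resolvent equation against a nonlinear function of its solution. This idea comes from sector estimates for Markov semigroups [9]. The test function constructed here is different.

### C. Our Contributions

The question is the following: *how different can private costs be before peer-to-peer averaging and a global broadcast destabilize each other?*

- *Sharp Damping Law:* We find the exact worst-case damping ratio of (1) as a function of $\kappa$. Stability is guaranteed on every connected undirected graph precisely when $\kappa\le e^{2\pi}$. Strictly below this value, transients are bounded independently of the network (Theorem 1).
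- *System Stability Threshold:* The same threshold separates guaranteed stabilizability from possible failure in the two governor-turbine models of Section II. The model with droop requires a stable broadcast-only loop (Theorems 2 and 3).
- *Cost Disclosure:* In the sampled model, reports from an alphabet of $q$ symbols raise the threshold on the cost ratio to exactly $e^{2\pi q}$ (Corollary 2).

Section II gives the model and Section III proves the damping law. Section IV treats the governor-turbine loop. Section V contains generalizations, Section VI gives numerical values, and Section VII concludes.

## II. System Model

### A. Notations

- $L$: Laplacian of a connected undirected graph on $n$ resources, with edge weights $\ell_{il}>0$ and degrees $d_i=L_{ii}$.
- $f$, $P_L$, $P_i$, $u_i$: deviations of frequency, load, output and set point.
- $a_iP_i^2$: cost of resource $i$, with $a_i>0$. We write $\lambda_i=2a_iP_i$ and $c_i=1/(2a_i)$.
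- $\pi_i>0$: innovation weights, with sum one. In [1], $\pi_i=1/n$.
- $H,D>0$: inertia and damping. $1/R_i\ge0$: droop gain.
- $T_g^i,T_t^i>0$: governor and turbine time constants. $\Delta T>0$: slot length.
- $j=\sqrt{-1}$, and $\langle x,y\rangle=\operatorname{Re}(\bar xy)$ for $x,y\in\mathbb C$.

### B. State Space Model

The plant of [1] is

$$(2Hs+D)f=\sum_iP_i-P_L,\qquad (1+T_g^is)(1+T_t^is)P_i=u_i-f/R_i.$$

The controller, with consensus gain $\beta>0$, is

$$u_i(t+1)=P_i(t)-\beta(L\lambda(t))_i+\pi_i\Big(P_L(t+1)-\sum_lP_l(t)\Big). \tag{2}$$

We assume that the imbalance in (2) is available exactly.

### C. Time Scales

We close the loop in two ways.

**Model S (sampled).** The input $u_i(t+1)$ is held from sample $t$ to sample $t+1$, with no approximation. Droop is omitted, as in the stability calculation of [1].

**Model C (continuous).** Droop is kept, and $u_i(t+1)$ is replaced by its emulation $(1+\Delta Ts)u_i$, also as in [1].

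Setting $\Delta T=T_g^i=1/R_i=0$ in Model C gives (1), with Laplacian $\beta L$, $b=\pi$ and $T_i=c_iT_t^i$.

The two models have a common description. Let $X_i$ be the sum of independent exponential variables with means $T_g^i$ and $T_t^i$. Its density is the impulse response of resource $i$. In Model S, let $\Theta_i$ be $X_i$ rounded up to a multiple of $\Delta T$. In Model C, let $\Theta_i$ be $X_i$ plus an independent exponential variable of mean $\Delta T$. Define

$$G_i(s)=\mathbb E e^{-s\Theta_i},\quad K_i=\frac{G_i}{1-G_i},\quad b_i(s)=\pi_i+\frac{1+\Delta Ts}{R_i(2Hs+D)}.$$

Thus $b_i=\pi_i$ in Model S. All open-loop blocks are stable. Hence, for $\operatorname{Re}s\ge0$, the closed loop has eigenvalue $s$ (Model C) or $e^{s\Delta T}$ (Model S) exactly when

$$(1-G_i)P_i=-G_i\Big(\beta(L\lambda)_i+b_i(s)\sum_lP_l\Big),\qquad i=1,\dots,n, \tag{3}$$

has a solution $P\neq0$. By conjugation it suffices to consider $\mathcal U=\{\operatorname{Re}s\ge0,\ \operatorname{Im}s\ge0\}$, restricted to $\operatorname{Im}s\le\pi/\Delta T$ in Model S.

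In both models we put $\kappa=\kappa(b(0),c)$. With equal weights and equal droop gains, $\kappa=\max_i a_i/\min_i a_i$.

**Assumption 1** (Model C only). The function $1+\sum_iK_ib_i$ has no zero in $\mathcal U\setminus\{0\}$.

This says that the broadcast-only loop is stable, apart from its modes at the origin. It does not involve the graph. For identical turbines it is equivalent to stability of primary droop control. It implies that

$$\Gamma=\sup_{\mathcal U\setminus\{0\}}\frac{\sum_i|K_ib_i|}{|1+\sum_iK_ib_i|}$$

is finite, since the quotient tends to one at the origin and to zero at infinity.

## III. The Damping Law

### A. A Spiral Test Field

Fix $\alpha\in(0,\pi)$ and put

$$\sigma=\alpha/2,\qquad k=\cot\sigma,\qquad Q=e^{2\pi k},\qquad W(x)=j(x+2k\operatorname{Im}x).$$

Write $x=re^{-j(\sigma+\theta)}$ with $-\sigma\le\theta<2\pi-\sigma$. Define $V(0)=0$ and

$$V(x)=\begin{cases}W(x),&-\sigma\le\theta\le0,\\ -je^{j\alpha}e^{2k\theta}x,&0\le\theta\le\pi,\\ QW(x),&\pi\le\theta<2\pi-\sigma.\end{cases}$$

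Since $W(e^{-j\sigma})=-je^{j\sigma}$, the formulas agree at $\theta=0$ and $\theta=\pi$. So $V$ is continuous except across the positive real axis. Call $w\in\mathbb C$ *admissible* if

$$\operatorname{Re}V(x)\le-\operatorname{Im}(wx)\quad\text{for all }x\in\mathbb C. \tag{4}$$

**Lemma 1.**

(a) $\langle x-y,V(x)-V(y)\rangle\ge0$ for all $x,y$.

(b) $\langle Yx,V(x)\rangle\ge0$ whenever $0\le\arg Y\le\alpha$.

(c) Every $w\in[1,Q]$ is admissible, and (4) is strict for $r>0$ and $0<\theta<\pi$.

(d) Let $1\le\bar\kappa<Q$ and $I=[\sqrt{Q/\bar\kappa},\sqrt{Q\bar\kappa}]$. There are $\psi\in(0,\pi/2)$ and $\delta>0$, depending only on $\alpha$ and $\bar\kappa$, such that every $w$ within $2\delta$ of $e^{-j\psi}I$ is admissible.

*Proof:* (a) In the two outer sectors, use $\langle\xi,W(\xi)\rangle=2k(\operatorname{Im}\xi)^2\ge0$. In the middle sector, the derivative of $V$ in the direction $\xi=x(p+jq)$, with $p,q$ real, is

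$$dV=-je^{j\alpha}e^{2k\theta}x\,(p+jq-2kq).$$

Since $2k\cot\alpha=k^2-1$,

$$\begin{aligned}\langle\xi,dV\rangle&=r^2e^{2k\theta}\big[(p^2+q^2-2kpq)\sin\alpha+2kq^2\cos\alpha\big]\\&=r^2e^{2k\theta}(p-kq)^2\sin\alpha\ge0.\end{aligned}$$

Now take $\xi=x-y$ and follow $\langle\xi,V\rangle$ along the segment from $y$ to $x$. It is piecewise smooth with nonnegative derivative. It can jump only at a point $x_0>0$ of the real axis, and the jump is $(Q-1)x_0|\operatorname{Im}\xi|\ge0$. Hence it is nondecreasing.

(b) Every such $Y$ is a nonnegative combination of $1$ and $e^{j\alpha}$. The case $Y=1$ is (a) with $y=0$. For $Y=e^{j\alpha}$, the product vanishes in the middle sector. In the outer sectors,

$$\langle e^{j\alpha}x,W(x)\rangle=r^2\big[\sin\alpha-2k\sin(\sigma-\theta)\sin(\sigma+\theta)\big]=2kr^2\sin^2\theta. \tag{5}$$

(c) In the first sector, $\operatorname{Re}V=-\operatorname{Im}x\ge0$. In the third, $\operatorname{Re}V=-Q\operatorname{Im}x\le0$. So (4) holds in both. In the middle sector, (4) reads

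$$e^{2k\theta}\sin(\sigma-\theta)\le w\sin(\sigma+\theta). \tag{6}$$

For $0<\theta<\sigma$,

$$\frac{d}{d\theta}\ln\frac{\sin(\sigma+\theta)}{\sin(\sigma-\theta)}=\frac{\sin2\sigma}{\sin^2\sigma-\sin^2\theta}>2k.$$

Thus $e^{2k\theta}\sin(\sigma-\theta)<\sin(\sigma+\theta)$, and (6) is strict. For $\sigma\le\theta\le\pi-\sigma$, the left side of (6) is nonpositive, the right side is nonnegative, and they are not both zero. For $\theta=\pi-\theta'$ with $0<\theta'<\sigma$, the left side is

$$-Qe^{-2k\theta'}\sin(\sigma+\theta')<-Q\sin(\sigma-\theta')\le w\sin(\sigma+\theta).$$

(d) Since $I\subset(1,Q)$, inequality (6) is strict for $w\in I$ at $\theta=0$ and $\theta=\pi$ as well. By compactness and homogeneity, (4) holds on the closed middle sector for all $w$ in a complex neighborhood of $I$. Choose $\psi$, and then $\delta$, so that the stated numbers $w$ lie in this neighborhood and have $\operatorname{Im}w\le0$.

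Each outer sector has opening less than $\pi$, and both sides of (4) are real-linear there. It therefore suffices to check its two edges. One edge belongs to the middle sector. On the other, $x>0$ and $\operatorname{Re}W(x)=0\le-\operatorname{Im}(wx)$. ∎

**Lemma 2.** Let $Y$ be diagonal, with nonzero entries of argument in $[0,\alpha]$, and let $v>0$. Then $L+Y$ is invertible, and $x=(L+Y)^{-1}v$ has the following properties.

(a) If every $Y_i$ has argument $\alpha$ and every $w_i\in[1,Q]$, then $\operatorname{Im}\sum_iw_iv_ix_i<0$.

(b) With $I$ and $\delta$ as in Lemma 1(d), suppose every $w_i\in\mathbb C$ is within $\delta$ of $I$. Then for all $\varrho\ge0$,

$$\Big|\varrho+\sum_iw_iv_ix_i\Big|\ge\delta\sum_iv_i|x_i|>0.$$

*Proof:* Invertibility follows from

$$\operatorname{Re}\big(e^{-j\sigma}y^*(L+Y)y\big)\ge\cos\sigma\sum_i|Y_i||y_i|^2. \tag{7}$$

Pair the $i$th equation of $(L+Y)x=v$ with $V(x_i)$ and sum. By Lemma 1(a) and (b),

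$$\sum_iv_i\operatorname{Re}V(x_i)=\sum_{\{i,l\}}\ell_{il}\langle x_i-x_l,V(x_i)-V(x_l)\rangle+\sum_i\langle Y_ix_i,V(x_i)\rangle\ge0.$$

Therefore

$$\operatorname{Im}\sum_iw_iv_ix_i\le0\quad\text{whenever all }w_i\text{ are admissible.} \tag{8}$$

(a) Suppose that equality holds in (8). Then (4) is an equality at each $x_i$, and each $\langle Y_ix_i,V(x_i)\rangle$ vanishes. By Lemma 1(c) and (5), every nonzero $x_i$ has $\theta\in\{0,\pi\}$. Hence $x=e^{-j\sigma}\xi$ with $\xi$ real, and

$$e^{-j\sigma}L\xi+e^{j\sigma}|Y|\xi=v.$$

The imaginary part gives $L\xi=|Y|\xi$. The real part then gives $2\cos\sigma\,L\xi=v>0$. This is impossible, because the entries of $L\xi$ sum to zero.

(b) Apply (8) to the admissible numbers $e^{-j\psi}w_i+j\delta\bar x_i/|x_i|$, omitting the second term if $x_i=0$. Since $\operatorname{Im}(e^{-j\psi}\varrho)\le0$,

$$\operatorname{Im}\Big[e^{-j\psi}\Big(\varrho+\sum_iw_iv_ix_i\Big)\Big]\le-\delta\sum_iv_i|x_i|.$$

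Finally, $x\ne0$ because $v\ne0$. ∎

### B. Extremal Networks

The worst networks consist of a cheap group and an expensive group of fast resources, joined by a chain of slow ones. Put

$$\phi(\kappa)=2\arctan\frac{\ln\kappa}{2\pi}.$$

**Lemma 3.** Let $\kappa>1$. There are unweighted trees, with $T_i>0$ and with $c_i$ taking the two values $1$ and $\kappa$, for which

$$F(s)=c^\top(sT+L)^{-1}\mathbf 1$$

has a zero whose argument is arbitrarily close to $\pi-\phi(\kappa)$.

*Proof:* Start with the path $0,\dots,N$, with Laplacian $L_0$ and $T^0=\operatorname{diag}(\frac12,1,\dots,1,\frac12)$. Set

$$\gamma=\frac{\frac12\ln\kappa+j\pi}{N},\qquad s_N=2\cosh\gamma-2,\qquad x_l=e^{-\gamma l}.$$

Then $x_0=1$ and $x_N=-\kappa^{-1/2}$. With $e_0,e_N$ denoting coordinate vectors, substitution gives

$$(s_NT^0+L_0)x=\sinh\gamma\,(e_0+\kappa^{-1/2}e_N).$$

As $N\to\infty$, $s_N/\gamma^2\to1$, so $\arg s_N\to\pi-\phi(\kappa)\in(0,\pi)$. Fix a large $N$. The function

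$$F_0(s)=(e_0+\kappa^{1/2}e_N)^\top(sT^0+L_0)^{-1}(e_0+\kappa^{-1/2}e_N)$$

is analytic off $(-\infty,0]$, is positive for $s>0$, and vanishes at $s_N$.

Put $c_i=1$ on the path. Attach $M$ leaves with $c_i=1$ to vertex $0$, and $M'=\lceil M\kappa^{-1/2}\rceil$ leaves with $c_i=\kappa$ to vertex $N$. If the leaves have $T_i=0$, eliminating them gives

$$F=(\mathbf 1+Me_0+\kappa M'e_N)^\top(sT^0+L_0)^{-1}(\mathbf 1+Me_0+M'e_N)+M+\kappa M'.$$

Thus $F/M^2\to F_0$ uniformly near $s_N$. By Hurwitz's theorem, $F$ has a zero near $s_N$ for large $M$. By the same theorem, the zero persists when the leaves are given small positive $T_i$. ∎

### C. The Sharp Bound

**Theorem 1.** Let $b,c>0$, let $T$ be positive diagonal, and let $\kappa=\kappa(b,c)$.

(a) Every eigenvalue $\mu$ of $T^{-1}(L+bc^\top)$ is either real and positive, or nonreal with $|\arg\mu|<\phi(\kappa)$. In particular,

$$\frac{\operatorname{Re}\mu}{|\mu|}\ge\zeta(\kappa):=\frac{4\pi^2-\ln^2\kappa}{4\pi^2+\ln^2\kappa},$$

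and (1) is exponentially stable if $\kappa\le e^{2\pi}$.

(b) For each $\kappa>1$, the angle $\phi(\kappa)$ cannot be decreased, even for unweighted trees and constant $b$. For each $\kappa>e^{2\pi}$, some such system is unstable.

(c) If $\kappa\le\bar\kappa<e^{2\pi}$, every solution of (1) satisfies $\|T^{1/2}\lambda(t)\|_2\le C\|T^{1/2}\lambda(0)\|_2$ for $t\ge0$, where $C$ depends only on $\bar\kappa$.

*Proof:* Write $s=-\mu$, $Z=(sT+L)^{-1}$ and $F=c^\top Zb$. For $s\notin(-\infty,0]$, the number $\mu$ is an eigenvalue exactly when $F=-1$.

(a) If $(L+bc^\top)\lambda=0$, summing the entries gives $c^\top\lambda=0$. Then $\lambda$ is constant, hence zero. So $\mu\ne0$. For $s>0$, the inverse M-matrix $Z$ is nonnegative, so $F\ne-1$. This excludes negative eigenvalues.

Suppose that $\mu$ is nonreal and $|\arg\mu|\ge\phi(\kappa)$. After conjugation, $\alpha=\arg s$ lies in $(0,\pi)$ and

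$$Q=e^{2\pi\tan(|\arg\mu|/2)}\ge\kappa.$$

Apply Lemma 2(a) with $Y=sT$, $v=b$, and $w_i$ proportional to $c_i/b_i$. It gives $\operatorname{Im}F<0$, a contradiction. Finally, $\cos\phi(\kappa)=\zeta(\kappa)$.

(b) Take a tree from Lemma 3 and $b=g\mathbf 1$. As $g\to\infty$, Hurwitz's theorem gives a solution of $c^\top Z\mathbf 1=-1/g$ tending to the zero found there.

(c) Choose $\alpha\in(\pi/2,\pi)$ with $Q>\bar\kappa$, and let $s\ne0$ with $0\le\arg s\le\alpha$. Choose $\varrho,\varrho'>0$ so that all $\varrho c_i/b_i$ and all $\varrho'b_i/c_i$ lie in $I$. Then $\varrho\varrho'\le Q^2$. Lemma 2(b) and (7) give

$$\varrho|1+F|\ge\delta\sum_ib_i|(Zb)_i|\ge\delta|s|\cos\sigma\,\|T^{1/2}Zb\|_2^2.$$

Since $Z^\top=Z$, the same holds with $\varrho',c$ in place of $\varrho,b$. Also $\|T^{1/2}ZT^{1/2}\|\le1/(|s|\cos\sigma)$ by (7). The identity $(sT+L+bc^\top)^{-1}=Z-Zbc^\top Z/(1+F)$ now yields

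$$\big\|T^{1/2}(sT+L+bc^\top)^{-1}T^{1/2}\big\|\le\frac{1+Q/\delta}{|s|\cos\sigma}.$$

By conjugation this holds for $|\arg s|\le\alpha$. Invert the Laplace transform along the rays $\arg s=\pm\alpha$, $|s|\ge1/t$, joined by the arc $|s|=1/t$, $|\arg s|\le\alpha$. The integral of $|e^{st}|/|s|$ over this contour is finite and depends only on $\alpha$. ∎

*Remark:* Let $A$ be an irreducible symmetric singular M-matrix, and let $J$ be the diagonal matrix formed from its positive null vector. Then $JAJ$ is a Laplacian and $\kappa(Jb,Jc)=\kappa(b,c)$. Hence $A+bc^\top$ is D-stable whenever the Hilbert projective distance $\ln\kappa(b,c)$ is at most $2\pi$. No larger constant works. This is the exact range of mismatch in which [6, Conj. 2.16] holds for irreducible matrices.

## IV. Analytical Performance Evaluation

### A. Stability

We first record three properties of the resources.

**Lemma 4.** Suppose all time constants are at most $\bar T$, and let $m_i=\mathbb E\Theta_i$. The following hold on $\mathcal U\setminus\{0\}$, with constants depending on the model only through $\Delta T$ and $\bar T$.

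(a) For each $\omega>0$ there is $\bar K$ with $|K_i(s)|\le\bar K$ for $|s|\ge\omega$.

(b) $\operatorname{Re}K_i\ge-1/2$.

(c) For small $|s|$, $1/K_i=m_is(1+O(|s|))$ and $\operatorname{Im}(1/K_i)\ge0$.

*Proof:* We always have $|G_i|\le1$. In Model C, $|G_i|\le(1+\Delta T^2|s|^2)^{-1/2}$. In Model S,

$$\operatorname{Re}(1-G_i)\ge\Pr(X_i\le\Delta T)\,(1-\operatorname{Re}e^{-s\Delta T}),$$

and $\Pr(X_i\le\Delta T)\ge(1-e^{-\Delta T/(2\bar T)})^2$. This proves (a). Part (b) is equivalent to $|G_i|\le1$.

For (c), note that $m_i\ge\Delta T$ and that $\mathbb E\Theta_i^2$ is uniformly bounded. Hence $-G_i'(s)=m_i(1+O(|s|))$. Integrating from $0$ to $s$ gives the expansion. Integrating from $\operatorname{Re}s$ to $s$ gives $\operatorname{Im}G_i\le0$, and $1/K_i=1/G_i-1$. ∎

**Theorem 2.** Fix $\bar\kappa<e^{2\pi}$, $\Delta T$ and $\bar T$. There is $\eta_0>0$, depending only on these numbers, with the following property. Model S is exponentially stable for every $n$, every connected graph, all time constants in $(0,\bar T]$, and all costs and weights with $\kappa\le\bar\kappa$, provided $\beta>0$ and

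$$\eta:=\max_i2\beta a_id_i\le\eta_0.$$

The same holds for Model C under Assumption 1, with $\eta_0$ depending also on $H/D$ and $\Gamma$.

*Proof:* We exclude nonzero solutions of (3) on $\mathcal U$. At $s=0$, the equation is $(\beta L+b(0)c^\top)\lambda=0$, so $\lambda=0$ as before.

*Low frequencies.* Choose $\alpha\in(\pi/2,\pi)$ with $Q>\bar\kappa$, and choose $\varrho>0$ with all $\varrho b_i(0)/c_i\in I$. In Model S, $b_i$ is constant. In Model C,

$$|b_i(s)/b_i(0)-1|\le|s|\,|\Delta T-2H/D|.$$

By this and Lemma 4(c), there is $\omega>0$, with the stated dependence, such that for $s\in\mathcal U$ and $0<|s|\le\omega$:

- each $Y_i=c_i/K_i(s)$ is nonzero and has argument in $[0,\alpha]$;
- each $w_i=\varrho b_i(s)/c_i$ is within $\delta$ of $I$.

Equation (3) becomes $(\beta L+Y+b(s)c^\top)\lambda=0$. Since $\beta L+Y$ is symmetric, a nonzero solution requires $1+b(s)^\top x=0$, where $x=(\beta L+Y)^{-1}c$. This says $\varrho+\sum_iw_ic_ix_i=0$, contrary to Lemma 2(b).

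*High frequencies.* Let $|s|\ge\omega$ and put $h_i=K_i\beta(L\lambda)_i$. Then $\|h\|_1\le2\eta\bar K\|P\|_1$. Summing (3) over $i$ after division by $1-G_i$, and substituting back, gives

$$P_i=-h_i+\frac{K_ib_i}{1+\sum_lK_lb_l}\sum_lh_l.$$

In Model C this implies $\|P\|_1\le(1+\Gamma)\|h\|_1$. In Model S the denominator has real part at least $1/2$ by Lemma 4(b), so the same bound holds with $\Gamma=2\bar K$. Hence $P=0$ whenever

$$2\eta\bar K(1+\Gamma)<1. \tag{9}$$

Take $\eta_0=1/(4\bar K(1+\Gamma))$. ∎

The condition on $\eta$ involves only each resource's own cost and degree. No spectral gap is needed. The next theorem shows that the hypothesis on $\kappa$ cannot be removed by tuning $\beta$.

**Theorem 3.** Let $\kappa>e^{2\pi}$, and fix $\Delta T,H,D$ and either model. There is an unweighted connected graph, with $\pi_i=1/n$, positive time constants, and two cost values of ratio $\kappa$, such that the loop is unstable for every $\beta>0$. In Model C the droop gains can be taken equal and positive, with Assumption 1 satisfied.

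*Proof:* By Lemma 3, take a tree for which $F$ has a zero with positive real part. Scaling $T$ only scales this zero, so we may assume $T_i/c_i>\Delta T$ for all $i$. The mean $m_i$ takes every value above $\Delta T$ as the time constants vary. Choose them so that $c_im_i=T_i$.

With equal droop, $b_i(s)=\varphi(s)/n$, where $\varphi=1$ in Model S. In Model C, take $R$ so large that $|\varphi-1|<1$ on $\mathcal U$. Then $\operatorname{Re}(1/\varphi)>1/2$, and Lemma 4(b) gives Assumption 1.

*Small gains.* Put $Y_i=c_i/K_i$ and $s=\beta s'$. Equation (3) has a nonzero solution when

$$\frac{\beta n}{\varphi(\beta s')}+c^\top\big(L+Y(\beta s')/\beta\big)^{-1}\mathbf 1=0.$$

As $\beta\to0$, the left side tends to $F(s')$ locally uniformly in the open right half-plane. By Hurwitz's theorem, there is $\beta_1>0$ such that the loop is unstable for $0<\beta\le\beta_1$.

*Remaining gains.* Take $q$ copies of the tree and join the $q$ copies of each vertex into a clique. Multiply $R$ by $q$, so that $\varphi$ is unchanged. Modes that agree on all copies satisfy the original equations. Thus the instability for $\beta\le\beta_1$ remains.

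Now consider modes $P\otimes\xi$, where $\xi\in\mathbb R^q$ is nonzero and sums to zero. The global term vanishes on these modes, and the Laplacian acts as $L+q\,\mathrm{Id}$.

In Model S, their state matrix has a size independent of $q$. Its trace is a constant minus

$$\sum_i2\beta a_i(d_i+q)\Pr(X_i\le\Delta T),$$

where the sum and degrees refer to the original tree. For large $q$, its spectral radius therefore exceeds one for all $\beta\ge\beta_1$.

In Model C, their characteristic polynomial is $\det(Y(s)+\beta(L+q\,\mathrm{Id}))$. Each $Y_i$ is a cubic with leading coefficient $y_i>0$. Put $s=(\beta q)^{1/3}s'$ and divide the matrix by $\beta q$. As $q\to\infty$, the determinant tends to $\prod_i(y_is'^3+1)$, coefficientwise and uniformly in $\beta\ge\beta_1$. This polynomial has roots with positive real part. A large $q$ again gives instability for all $\beta\ge\beta_1$. ∎

*Remark:* These are worst-case examples, with widely spread time constants. A particular network with $\kappa>e^{2\pi}$ may well be stable.

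### B. Equilibrium Behavior and Cost Effectiveness

Let $P_i^*=c_iP_L/\sum_lc_l$ be the economic dispatch of the current load.

**Corollary 1.** Assume the hypotheses of Theorem 2. For constant load, $f\to0$ and $P\to P^*$ exponentially. If the load is constant within slots and changes by at most $\epsilon$ between them, then

$$\limsup_{t\to\infty}\big(|f|+\|P-P^*\|\big)\le C\epsilon,$$

where $C$ depends on the system but not on the load.

*Proof:* The point $f=0$, $u=P=P^*$ is an equilibrium and is linear in $P_L$. The deviation from it follows the stable homogeneous dynamics and receives a jump of size $O(\epsilon)$ in each slot. Summing a geometric series gives the bound. ∎

This gives an asymptotic form of the cost guarantee of [1] without its assumptions of instantaneous resources and a well-connected graph.

## V. Generalizations

### A. Partial Cost Disclosure

Suppose the costs lie in $[1,\kappa_0]$. A *$q$-symbol rule* maps each cost to one of $q$ symbols and attaches a positive number to each symbol. The weights $\pi_i$ are proportional to the numbers reported.

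**Corollary 2.** Consider Model S. If $\kappa_0<e^{2\pi q}$, some $q$-symbol rule makes Theorem 2 applicable to every fleet. If $\kappa_0>e^{2\pi q}$, every such rule has a network that is unstable for all $\beta>0$.

*Proof:* Split $[1,\kappa_0]$ into $q$ intervals of endpoint ratio $\kappa_0^{1/q}$. Attach to each the reciprocal of its left endpoint. Then $\kappa\le\kappa_0^{1/q}$, which proves the first claim.

For the second, two of the $q+1$ costs $\kappa_0^{l/q}$, $l=0,\dots,q$, share a symbol. Their ratio exceeds $e^{2\pi}$, and a fleet with only these costs has equal weights. Apply Theorem 3, absorbing the common scale of the costs into $\beta$. ∎

One bit per resource therefore covers cost ratios below $e^{4\pi}\approx2.87\times10^5$.

### B. Local Frequency Measurements

Consider a linear grid model $\dot x=Ax+Bu$ with local frequencies $f=Cx$. Assume that $A$ is Hurwitz and that the steady-state frequency is common to all buses and proportional to the total injection. That is, $-CA^{-1}B=g\mathbf 1\mathbf 1^\top$ with $g>0$. Let the resources use

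$$T_i\dot\lambda_i=-\varepsilon\big(f_i+(L\lambda)_i\big),\qquad u_i=c_i\lambda_i.$$

**Corollary 3.** If $\max_i a_i/\min_i a_i\le e^{2\pi}$, then for every connected graph and all $T_i>0$, this loop is exponentially stable for all sufficiently small $\varepsilon>0$.

*Proof:* A linear singularly perturbed system is exponentially stable for small $\varepsilon$ if its fast and reduced matrices are Hurwitz [10, Ch. 2]. Here they are $A$ and $-T^{-1}(L+g\mathbf 1c^\top)$. Apply Theorem 1(a). ∎

## VI. Numerical Values

The gain bound is explicit in Model S with first-order resources ($T_g^i=0$). Put $z=e^{s\Delta T}$ and $\gamma_i=1-e^{-\Delta T/T_t^i}$. Then $K_i=\gamma_i/(z-1)$, and $\mu=1-z$ is an eigenvalue of a matrix covered by Theorem 1.

Suppose $|z|\ge1$. If $0<|\mu|<2\zeta$, then $\operatorname{Re}\mu/|\mu|\le|\mu|/2<\zeta$, which that theorem excludes. If $|\mu|\ge2\zeta$, then (9) applies with $\bar K=1/(2\zeta)$. Hence, for $\kappa<e^{2\pi}$, the condition

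$$\eta<\frac{\zeta^2}{1+\zeta}$$

gives stability for all graphs, lags and slot lengths.

| Mismatch $\kappa$ | Damping bound $\zeta$ for (1) | Sufficient $\eta$ |
|---|---|---|
| 1.625 (costs used in [1]) | 0.988 | 0.49 |
| 10 | 0.763 | 0.33 |
| 100 | 0.301 | 0.069 |

In the other direction, the zero $s_N$ of Lemma 3 has positive real part exactly when $\cosh\big(\ln\kappa/(2N)\big)\cos(\pi/N)>1$. A chain of five slow resources already suffices when $\kappa>(1+\sqrt2)^8\approx1154$.

## VII. Future Work and Conclusions

In the models studied here, one number decides whether stability of consensus plus global innovation can be guaranteed without knowing the graph. If the mismatch between costs and global gains is below $e^{2\pi}$, a local gain rule suffices. If it is above, some networks defeat every consensus gain.

We have not treated sampling together with continuously acting droop, or the finite-difference estimate of the imbalance used in [1]. Theorems 2 and 3 leave out the borderline $\kappa=e^{2\pi}$. Communication delays and global stability for nonquadratic costs also remain open.
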